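# A Simple Proof of Strong Convexity for the Weighted Dilated Entropy over Treeplexes

Claude

*Autonomous unpublished manuscript*

We revisit the strong convexity of the dilated entropy function over treeplexes, the polytopes that describe strategies in perfect-recall extensive-form games. The main theorem of Kroer, Waugh, Kılınç-Karzan, and Sandholm (EC 2015) gives modulus $1/|S_Q|$ in the $\ell_1$ norm for the weights $2^{d_j}M_{Q_j}$. Here $|S_Q|$ counts the simplices of the treeplex, while $d_j$ and $M_{Q_j}$ are the depth and the largest $\ell_1$ norm of the treeplex rooted at simplex $j$.

We prove this theorem, with the same constant and for all weights at least $M_{Q_j}$, by adding second derivatives along root paths and applying the Cauchy-Schwarz inequality once. The proof needs no induction over the treeplex, no auxiliary regularizer, and no recurrence for the weights. It uses nothing about $M_{Q_j}$ beyond its definition.

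General Terms: Algorithms, Theory

Additional Key Words and Phrases: Treeplex; dilated entropy; strong convexity; sequence form

## 1. INTRODUCTION

Extensive-form games (EFGs) describe players who move in turn and observe only part of what has happened. With two players, zero-sum payoffs, and perfect recall, their Nash equilibria are the saddle points of a bilinear function over two polytopes [von Stengel 1996]. These polytopes belong to the class of *treeplexes* [Hoda et al. 2010]. First-order methods (FOMs) such as mirror prox [Nemirovski 2004] and the excessive gap technique [Nesterov 2005] reach accuracy $\epsilon$ on such problems in $O(1/\epsilon)$ iterations. They require a strongly convex *distance-generating function* (d.g.f.) on each polytope, and its modulus enters both the stepsizes and the iteration bound.

The usual d.g.f. for a treeplex is the *dilated entropy function*, a weighted sum with one entropy term per simplex. Kroer et al. [2015, Theorem 5.4] gave the first explicit weights and modulus for general treeplexes. The difficulty is that the curvature of each term contains a negative contribution from its parent variable. Earlier analyses offset this with a recurrence, which makes the weight of each simplex large enough to pay for the weights of its children.

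In this paper we prove the theorem without such a recurrence. Along a single path from a root, the negative contributions already cancel when all weights equal one. We add the resulting path inequalities, multiplying each by the probability mass of the simplex where the path ends. The total multiplier received by simplex $j$ is then the $\ell_1$ norm of the strategy on the subtree of $j$, which is at most $M_{Q_j}$. The whole argument consists of three displayed formulas, given in Section 5.2.

Strong convexity on a treeplex concerns only directions within it, but the original proof also asserts a Hessian bound in all other directions. We treat that assertion separately in Section 5.3. It holds if a childless simplex is assigned depth one. If such a simplex has depth zero, it can fail, but holds up to a factor of two.

## 2. RELATED WORK

Hoda et al. [2010] introduce treeplexes and dilated d.g.f.s, and compute explicit moduli for uniform treeplexes. Kroer et al. [2015] treat the entropy on general treeplexes by a top-down induction that passes surplus curvature from each level to the next. Kroer et al. [2017] use a bottom-up induction to obtain modulus $1/M_Q$ for weights satisfying a nonlinear recurrence. Here $M_Q\le|S_Q|$ is the largest $\ell_1$ norm on the treeplex.

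The closest work, and the simplest earlier route to the theorem that we know of, is that of Farina et al. [2025, Theorems 3 and 5 of the arXiv version]. For one recursively defined choice of weights, they show that the dilated entropy agrees on the treeplex with a separable function, the *dilatable global entropy*. That function has a diagonal Hessian and modulus $1/M_Q$. Habara et al. [2023, Theorem 5.1 and Lemma 5.2] give a compact version of this argument. The discovery that no exponential factor is needed in the weights is due to Farina et al., and our Theorem 5.2 can be deduced from their results. Our contribution is the proof, which we compare with theirs in Section 6.

Fan et al. [2024] analyze unit weights in a different norm. They use the convexity of the individual terms to lower the weights until the sum collapses to a separable entropy. We also lower the weights in this way, but our lowered weights depend on the point at which the Hessian is evaluated.

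## 3. OPTIMIZATION SETUP

Let $C\subset\mathbb{R}^n$ be convex and compact, with relative interior $C^\circ$. A function $f:C\to\mathbb{R}$ is *strongly convex with modulus $\varphi$* with respect to $\|\cdot\|$ if, for all $z,z'\in C$ and $t\in[0,1]$,

$$f\big((1-t)z+tz'\big)\le(1-t)f(z)+tf(z')-\frac{\varphi}{2}\,t(1-t)\|z'-z\|^2. \tag{1}$$

If $g$ is a subgradient at $z$, letting $t\to0$ gives $f(z')\ge f(z)+\langle g,z'-z\rangle+\frac{\varphi}{2}\|z'-z\|^2$. Adding the same bound for a subgradient $g'$ at $z'$ yields $\langle g'-g,z'-z\rangle\ge\varphi\|z'-z\|^2$. This is the form of the definition used by Kroer et al. [2015].

We verify (1) through the standard second-order test.

**FACT 3.1.** *Let $f$ be continuous on $C$ and twice differentiable on an open set containing $C^\circ$. If $h^T\nabla^2f(z)h\ge\varphi\|h\|^2$ for all $z\in C^\circ$ and $h\in C-C$, then (1) holds.*

PROOF. For $z,z'\in C^\circ$ and $h=z'-z$, the function $t\mapsto f(z+th)-\frac{\varphi}{2}t^2\|h\|^2$ is convex on $[0,1]$, which gives (1). Continuity extends (1) to all of $C$. □

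## 4. TREEPLEXES

Treeplexes are generated from simplices by Cartesian products and by branching, which scales one treeplex by a variable of another. We use the equivalent description by linear constraints. In it, a simplex is a single node, a product is a disjoint union of forests, and branching attaches the roots of one forest to a variable of another.

*Definition 4.1.* Let $S_Q$ be the node set of a finite rooted forest, whose nodes we call simplices. Let the nonempty sets $\mathbb{I}_j$, $j\in S_Q$, partition $\{1,\dots,n\}$. Each non-root $j$ has a *parent variable* $p_j$, which lies in the index set of its parent node. The associated *treeplex* is

$$Q=\Big\{q\in\mathbb{R}^n_{\ge0}:\ \sum_{i\in\mathbb{I}_j}q_i=q_{p_j}\ \text{ for all } j\in S_Q\Big\},$$

where $q_{p_j}:=1$ if $j$ is a root.

The relative interior $Q^\circ$ consists of the points of $Q$ with all coordinates positive. For a direction $h\in\mathbb{R}^n$ we set $h_{p_j}:=0$ if $j$ is a root. Thus every $h\in Q-Q$ satisfies $\sum_{i\in\mathbb{I}_j}h_i=h_{p_j}$ for all $j$.

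We write $j\preceq k$ if $j$ lies on the path from a root to $k$, endpoints included. The simplices $k\succeq j$, with $j$ regarded as a root, define a treeplex $Q_j$. For every treeplex we put

$$M_Q:=\max_{q\in Q}\|q\|_1 .$$

The *depth* $d_j$ is the number of edges on a longest downward path from $j$. A childless simplex therefore has depth zero, in agreement with the worked example of Kroer et al. [2015, Section 4]. Counting nodes instead of edges would double all their weights, and our main theorem covers both conventions.

## 5. STRONG CONVEXITY OF THE DILATED ENTROPY FUNCTION

We first recall the function under study.

*Definition 5.1 (Dilated entropy function).* For a treeplex $Q$ and weights $\beta_j>0$, let

$$\omega(q)=\sum_{j\in S_Q}\beta_j\,\omega_j(q),\qquad \omega_j(q)=\sum_{i\in\mathbb{I}_j}q_i\log\frac{q_i}{q_{p_j}},$$

where the logarithm is natural and terms with $q_i=0$ are zero.

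This function is continuous on $Q$, and its formula is smooth on the positive orthant. Our main result is the following.

**THEOREM 5.2.** *Let $Q$ be a treeplex, and suppose that $\beta_j\ge M_{Q_j}$ for all $j\in S_Q$. Then $\omega$ is strongly convex on $Q$ with modulus $1/|S_Q|$ with respect to the $\ell_1$ norm.*

Taking $\beta_j=2^{d_j}M_{Q_j}$ gives Theorem 5.4 of Kroer et al. [2015].

### 5.1. Preliminaries for the proof of Theorem 5.2

The weights enter through a single observation.

**FACT 5.3.** *For all $q\in Q^\circ$ and $j\in S_Q$, we have $\sum_{k\succeq j}q_{p_k}\le M_{Q_j}$.*

PROOF. The sum is the $\ell_1$ norm of the restriction of $q$ to the simplices $k\succeq j$. This restriction is a point of $Q_j$ multiplied by $q_{p_j}\le1$. □

### 5.2. Proof of Theorem 5.2

PROOF. Fix $q\in Q^\circ$ and $h\in Q-Q$, and let $c_j=h^T\nabla^2\omega_j(q)h$. The second derivative of $(a,b)\mapsto a\log(a/b)$ in direction $(u,v)$ is $a(u/a-v/b)^2$. Hence

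$$c_j=\sum_{i\in\mathbb{I}_j}q_i\left(\frac{h_i}{q_i}-\frac{h_{p_j}}{q_{p_j}}\right)^2=\sum_{i\in\mathbb{I}_j}\frac{h_i^2}{q_i}-\frac{h_{p_j}^2}{q_{p_j}}, \tag{2}$$

where we expanded the square and used $\sum_{i\in\mathbb{I}_j}q_i=q_{p_j}$ and $\sum_{i\in\mathbb{I}_j}h_i=h_{p_j}$. The first form shows that $c_j\ge0$.

Add the second form along the path from a root to a simplex $k$. The subtracted term is zero at the root, and each later one cancels a term in the sum of the preceding simplex. Discarding the remaining nonnegative terms above $k$ leaves

$$\sum_{j\preceq k}c_j\ \ge\ \sum_{i\in\mathbb{I}_k}\frac{h_i^2}{q_i}. \tag{3}$$

Therefore

$$\sum_{j}\beta_jc_j\ \ge\ \sum_{j}c_j\sum_{k\succeq j}q_{p_k}\ =\ \sum_{k}q_{p_k}\sum_{j\preceq k}c_j\ \ge\ \sum_{k}\sum_{i\in\mathbb{I}_k}\frac{h_i^2}{q_i/q_{p_k}}\ \ge\ \frac{\|h\|_1^2}{|S_Q|}. \tag{4}$$

The first inequality uses $c_j\ge0$, $\beta_j\ge M_{Q_j}$, and Fact 5.3. The second is (3). The third is the Cauchy-Schwarz inequality $\sum_i h_i^2/x_i\ge\|h\|_1^2/\sum_i x_i$, applied to the numbers $x_i=q_i/q_{p_k}$, which sum to one on each of the $|S_Q|$ simplices.

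The left side of (4) is $h^T\nabla^2\omega(q)h$, so Fact 3.1 completes the proof. □

The constant is attained. On a product of $N$ two-variable simplices, all the weights $2^{d_j}M_{Q_j}$ equal one. At the center, with $h=(1,-1)$ on every simplex, both ends of (4) equal $4N$.

### 5.3. Directions that leave the treeplex

This subsection is not needed for Theorem 5.2. The proof of Kroer et al. [2015, equations (16) and (17)] asserts the bound (4) for every $h\in\mathbb{R}^n$, which is more than their theorem requires. Whether this is true depends on how depth is counted. Throughout, we use the fact that the first form in (2) is valid for all $h\in\mathbb{R}^n$.

*Example 5.4.* Take a root with two variables, and attach two simplices with two variables each to its first variable. Then $|S_Q|=3$, and the weights $2^{d_j}M_{Q_j}$ are $6,1,1$. Let

$$q=(0.9,\,0.1;\ 0.45,\,0.45;\ 0.45,\,0.45),\qquad h=(0.9,\,0.1;\ 1.35,\,1.35;\ 1.35,\,1.35).$$

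The three values $c_j$ are $1,\ 3.6,\ 3.6$. Hence $h^T\nabla^2\omega(q)h=13.2$, whereas $\|h\|_1^2/|S_Q|=6.4^2/3>13.6$.

So the unrestricted bound can fail when childless simplices have depth zero. Another sum along paths shows that it never fails by more than a factor of two.

**THEOREM 5.5.** *Let $Q$ be a treeplex and let $\beta_j=2^{d_j}M_{Q_j}$, with $d_j$ as in Section 4. For all $q\in Q^\circ$ and $h\in\mathbb{R}^n$,*

$$h^T\nabla^2\omega(q)h\ \ge\ \frac12\sum_{l=1}^n\frac{h_l^2}{q_l}\ \ge\ \frac{\|h\|_1^2}{2M_Q}.$$

Kroer et al. [2017] pass through the same middle sum for their weights. In place of their induction we use a weighted Cauchy-Schwarz argument, of the kind familiar from discrete Hardy inequalities.

PROOF. For $i\in\mathbb{I}_j$, put $\delta_i=h_i/q_i-h_{p_j}/q_{p_j}$ and $d(i)=d_j$. Let $P(l)$ consist of the variable $l$ and the successive parent variables above it, so that $h_l/q_l=\sum_{i\in P(l)}\delta_i$. The numbers $d(i)$, $i\in P(l)$, are distinct nonnegative integers, and so $\sum_{i\in P(l)}2^{-d(i)}\le2$. By Cauchy-Schwarz,

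$$\frac{h_l^2}{q_l}\le 2q_l\sum_{i\in P(l)}2^{d(i)}\delta_i^2. \tag{5}$$

Fix $i\in\mathbb{I}_j$. Consider the vector with entry $q_l/q_i$ whenever $i\in P(l)$, and with zeros at the other variables of $Q_j$. It belongs to $Q_j$, so $\sum_{l:\,i\in P(l)}q_l\le q_iM_{Q_j}$. Summing (5) over $l$ now gives

$$\sum_{l=1}^n\frac{h_l^2}{q_l}\le2\sum_{j\in S_Q}2^{d_j}M_{Q_j}\sum_{i\in\mathbb{I}_j}q_i\delta_i^2=2\,h^T\nabla^2\omega(q)h.$$

The second claimed inequality follows from Cauchy-Schwarz and $\sum_lq_l\le M_Q$. □

If childless simplices are assigned depth one, all weights double. Theorem 5.5 then gives the lower bound $\|h\|_1^2/M_Q\ge\|h\|_1^2/|S_Q|$ for every $h\in\mathbb{R}^n$.

## 6. COMPARISON OF PROOFS

The proof of Kroer et al. [2015] rests on the recurrence

$$M_{Q_j}=1+\max_{i\in\mathbb{I}_j}\sum_{k:\,p_k=i}M_{Q_k}, \tag{6}$$

which is their Lemma 5.7. It also needs an estimate that loses a factor of two per level (their Lemma 5.8) and an induction with a strengthened hypothesis. Kroer et al. [2017] also use such an induction, with two coupled families of coefficients. None of these steps occurs in Section 5.2.

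Deriving the theorem from the approach of Farina et al. [2025] takes five steps:

1. Define simplex weights $\gamma_j$ by a recurrence, and from them define weights on the individual variables and a separable entropy.
2. Prove that this entropy agrees on $Q$ with the dilated entropy for the weights $\gamma_j$.
3. Bound its Hessian and apply Cauchy-Schwarz.
4. Establish (6), and conclude by induction that $\gamma_j=M_{Q_j}$.
5. Use the convexity of each $\omega_j$ to raise the weights from $\gamma_j$ to $\beta_j$.

One can shorten this route by applying their identity directly to the weights $2^{d_j}M_{Q_j}$. One must then check that each weight exceeds, by at least one, the total weight of the simplices attached to any one of its variables. That check again goes through (6).

Our proof never compares the weights of different simplices, so steps 1 and 4 disappear. The weighted identity of step 2 is replaced by the unweighted path sum (3). The single computation (2) supplies both the Hessian and the convexity needed in steps 3 and 5.

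Two ingredients are shared with the earlier work. The second form in (2) is the chain rule for entropy, differentiated twice, and the same rule underlies the identity of Farina et al. The final use of Cauchy-Schwarz is the classical argument for the entropy on a simplex. Since the argument of Farina et al. is already short, our saving over it is smaller than our saving over the inductive proofs. Their use of the recurrence also yields the modulus $1/M_Q$, which can exceed the modulus $1/|S_Q|$ of the theorem considered here.

## 7. CONCLUSIONS

We gave a direct proof that the dilated entropy with weights $\beta_j\ge M_{Q_j}$ is strongly convex on every treeplex, with modulus $1/|S_Q|$ in the $\ell_1$ norm. This contains the main theorem of Kroer et al. [2015] with its exact constant.

The proof also accounts for each quantity in that theorem. The factor $M_{Q_j}$ bounds the total multiplier of the paths through simplex $j$, and $|S_Q|$ is the sum of all conditional action probabilities. The factor $2^{d_j}$ is not needed on the treeplex, and we used it only for directions that leave it.
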